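\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\edm}{\mathit{edm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac12\mathbf{1}}

\title{Embedding the Anti-unification Distance:\\
Chain Goals and Edit Distance with Moves\\ Have $\ell_1$ Distortion $\Theta(\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The literals that a maximal common generalization of two unordered goals leaves out measure the distance between these goals. To compare many goals, one would like to replace each of them by a vector in a way that approximately preserves this distance. We determine how well this can be done for chain goals, in which binary literals pass a variable from one to the next. Over any finite set of at least two predicate symbols, the least distortion of an embedding into $\ell_1$ of the chain goals with at most $n$ literals is $\Theta(\log n)$. On chain goals the distance agrees, up to constant factors, with the string edit distance with moves, so the result also settles the $\ell_1$ distortion of that metric. The known upper bound was $O(\log n\log^*n)$ and, to our knowledge, no unbounded lower bound was known. The proof constructs goals that are far apart although two copies of one are close to two copies of the other. It then applies Friedgut's junta theorem on a torus.
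\end{abstract}

\section{Introduction and motivation}

Anti-unification extracts the structure that two symbolic expressions have in common. In the setting of Yernaux and Vanhoof~\cite{YV19}, the expressions are goals of a constraint logic program, regarded as sets of literals. A common generalization is a set of literals that occurs in both goals up to an injective renaming of the variables. For instance, the goals
\begin{align*}
G_1&=\{p(X_0,X_1),\,q(X_1,X_2),\,r(X_2,X_3),\,s(X_3,X_4),\,t(X_4,X_5)\},\\
G_2&=\{s(Y_0,Y_1),\,t(Y_1,Y_2),\,r(Y_2,Y_3),\,p(Y_3,Y_4),\,q(Y_4,Y_5)\}
\end{align*}
have the maximal common generalization $\{p(A,B),q(B,C),s(D,E),t(E,F)\}$. It leaves out one literal of each goal, and we say that the goals are at distance $2$. Both are \emph{chain goals}, the shape taken by the clause bodies of a definite clause grammar without extra arguments.

The application behind~\cite{YV19} is clone detection, where a large number of goals must be compared quickly. Maximal common generalizations are NP-hard to compute, and the $k$-swap stable generalizations of~\cite{YV19,YV22} are a polynomial substitute that treats one pair of goals at a time. Clone detectors built for large code bases, such as Deckard~\cite{Deckard}, avoid treating every pair: they compute a vector for each fragment and search for nearby vectors. This raises the question of how faithfully vectors can represent the distance defined by anti-unification. The natural target is $\ell_1$. It contains all finite Euclidean metrics, all comparisons of feature counts by absolute differences, and all distances given by the probability that two random fingerprints differ.

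For chain goals this is a known question about strings. A chain goal is determined by its word of predicate symbols, and its distance to another chain goal is, up to constant factors, the \emph{edit distance with moves} between the two words. Following work on related block distances~\cite{CPSV,MS}, Cormode and Muthukrishnan~\cite{CM} embedded this metric into $\ell_1$ with distortion $O(\log n\log^*n)$. As far as we know, only constant lower bounds have been obtained (see~\cite{Cormode}). Much more is known for the ordinary edit distance, from the lower bounds of Khot and Naor~\cite{KN} and Krauthgamer and Rabani~\cite{KR} to the recent estimate $\exp(\Theta(\sqrt{\log n\log\log n}))$~\cite{OpenAI}. These bounds do not transfer, since moves shorten distances. For example, two random words are only $O(n/\log n)$ operations apart once moves are allowed, which removes the gap used in~\cite{KR}.

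In this paper we determine the distortion up to a constant factor.

\begin{theorem}\label{thm:main}
Over any finite set of at least two binary predicate symbols, the least distortion of an embedding into $\ell_1$ of the chain goals with at most $n$ literals is $\Theta(\log n)$. The same holds for the words of length at most $n$ under the edit distance with moves. The implied constants are absolute.
\end{theorem}

The upper bound follows the plan of~\cite{CM}, with a randomized parsing in the style of~\cite{MSU,Jez} in place of their deterministic one. Our main contribution is the lower bound, which has two parts.

The first part is a family of chain goals indexed by the edge sets of a graph on at most $N$ vertices. Adding one edge costs $O(\log N)$, whereas adding all the edges at a vertex costs only $O(1)$. Certain pairs of goals, which we call twins, are at distance $\Omega(N\log N)$. The words are produced by substitutions that imitate the Dehn twists in Penner's construction~\cite{Penner}, on a non-orientable surface. They were suggested by a phenomenon of Kharlampovich and Myasnikov~\cite{KM}: in a free group, the commutator length of $g$ can be arbitrarily large while that of $g^2$ stays bounded. Heuer~\cite{Heuer} relates commutator length to block interchanges of words. Our proofs use neither surfaces nor group theory.

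The second part is an inequality showing that no map into $\ell_1$ can respect all three kinds of distances. Influences of Boolean functions were already used against $\ell_1$ embeddings in~\cite{KN,KR}. We combine them with graphs that are far from bipartite although their small subgraphs are almost forests. Such graphs are familiar from integrality gaps~\cite{ABLT,CMM}.

Section~\ref{sec:prelim} introduces the distance and the tools we need, and Section~\ref{sec:upper} gives the embedding. Section~\ref{sec:family} constructs the family of goals, from which Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Goals and their distance}

A goal is a finite set of literals, and a renaming is an injective map from variables to variables. As in~\cite{YV19}, we represent a common generalization of $G_1$ and $G_2$ by a partial map $\phi$ from $G_1$ to $G_2$ for which a single renaming $\rho$ satisfies $\phi(A)=A\rho$ for all $A\in\dom(\phi)$. We call $\phi$ a \emph{generalization}, and the literals in its domain and image \emph{matched}.

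\begin{definition}[Anti-unification distance]
The distance between two goals is $d(G_1,G_2)=|G_1|+|G_2|-2|\phi|$, where $\phi$ is a generalization of maximal cardinality.
\end{definition}

\begin{definition}[Chain goal]
Let $w=a_1\cdots a_n$ be a word whose letters are binary predicate symbols. Its \emph{chain goal} is $G(w)=\{a_i(X_{i-1},X_i)\mid 1\le i\le n\}$, where $X_0,\dots,X_n$ are distinct variables. For a finite multiset $\mathcal A$ of words, $G(\mathcal A)$ is the union of their chain goals, renamed apart.
\end{definition}

We abbreviate $d(G(w),G(w'))$ to $d(w,w')$, and likewise for multisets. Since renamings are injective, two matched literals are consecutive in a chain if and only if their images are. The maximal runs of matched literals in $G(w)$ and $G(w')$ therefore correspond to each other. So a maximal generalization yields at most $d(w,w')+1$ pairs of equal factors that cover all but $d(w,w')$ letters of the two words.

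Material that is common to both sides does not affect the distance.

\begin{proposition}\label{prop:cancel}
For all multisets of words, $d(\mathcal A+\mathcal C,\mathcal B+\mathcal C)=d(\mathcal A,\mathcal B)$.
\end{proposition}
\begin{proof}
Matching $G(\mathcal C)$ with itself proves $\le$. For the converse, take $G(\mathcal A)$, $G(\mathcal B)$ and $G(\mathcal C)$ with disjoint variables. Let $\phi$ be a generalization of $G(\mathcal A)\cup G(\mathcal C)$ and $G(\mathcal B)\cup G(\mathcal C)$, with renaming $\rho$ defined on the variables of $\dom(\phi)$.

Start from a literal of $G(\mathcal A)$ and apply $\phi$ as long as possible. By injectivity these trajectories are finite and disjoint. Each ends either in $G(\mathcal B)$ or at one of the $|G(\mathcal A)|+|G(\mathcal C)|-|\phi|$ literals of $G(\mathcal A)\cup G(\mathcal C)$ outside $\dom(\phi)$. Hence at least $|\phi|-|G(\mathcal C)|$ trajectories reach $G(\mathcal B)$. If a literal does so after $j$ steps, its variables reach those of $G(\mathcal B)$ after exactly $j$ applications of $\rho$. The trajectories of distinct variables are disjoint too, so their endpoints define a renaming. We obtain a generalization of $G(\mathcal A)$ and $G(\mathcal B)$ of size at least $|\phi|-|G(\mathcal C)|$.
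\end{proof}

This lets us compute with formal integer combinations of words. We write $[w]$ for the generator given by $w$, and identify the empty word with $0$. By Proposition~\ref{prop:cancel}, the quantity $\|\mathcal A-\mathcal B\|=d(\mathcal A,\mathcal B)$ is well defined. It is symmetric, and taking unions of generalizations shows that it is subadditive. In particular $d$ is a metric on words.

\begin{definition}[Split]
A \emph{split} is a combination $\pm([ww']-[w]-[w'])$. We write $z\approx_t z'$ if $z-z'$ is a sum of at most $t$ splits.
\end{definition}

A split has norm at most $2$, as one sees by dropping the last literal of $w$ on both sides. Thus $z\approx_t z'$ implies $\|z-z'\|\le 2t$. A morphism of words, extended linearly, preserves $\approx_t$. A single letter has norm $1$.

The edit distance with moves $\edm(w,w')$ is the least number of operations that turn $w$ into $w'$. An operation inserts a letter, deletes a letter, or moves a factor to another place.

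\begin{proposition}\label{prop:edm}
For all words, $\frac12\edm(w,w')\le d(w,w')\le 12\,\edm(w,w')$.
\end{proposition}
\begin{proof}
A move amounts to six splits, and an insertion or deletion to three splits and one letter. Conversely, suppose that a maximal generalization leaves $d_1$ letters of $w$ and $d_2$ letters of $w'$ unmatched. Delete the former, reorder the at most $d_1+1$ matched runs with at most $d_1$ moves, and insert the latter.
\end{proof}

It is therefore enough to prove Theorem~\ref{thm:main} for $d$.

\subsection{Embeddings and Boolean functions}

A map $\psi$ from a set of words to $\ell_1$ has \emph{distortion at most $D$} if, after rescaling,
\[
d(w,w')\le\|\psi(w)-\psi(w')\|_1\le D\cdot d(w,w')\qquad\text{for all }w,w'.
\]
We place no restriction on the dimension of $\psi$ or on the time needed to compute it. On a finite set, $\|\psi(w)-\psi(w')\|_1$ is a nonnegative linear combination of terms $|F(w)-F(w')|$ in which $F$ takes values in $\{0,1\}$. This \emph{cut decomposition} is obtained by thresholding each coordinate.

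The \emph{influence} of a bit on a function $f:\{0,1\}^m\to\{0,1\}$ is the probability that flipping this bit in a uniformly random input changes $f$. Apart from elementary probability, the only result we import is the following one (see also~\cite[Section~9.6]{OD}).

\begin{theorem}[Friedgut~\cite{Friedgut}]\label{thm:friedgut}
There is an absolute constant $c_0$ with the following property. If the influences of $f:\{0,1\}^m\to\{0,1\}$ sum to at most $I$, and $\varepsilon>0$, then $f$ agrees on all but an $\varepsilon$ fraction of the inputs with a Boolean function of at most $\exp(c_0I/\varepsilon)$ bits.
\end{theorem}

\section{Embedding algorithm}\label{sec:upper}

Algorithm~\ref{alg:parse} compresses a word repeatedly and counts the symbols that occur at each stage. Every symbol \emph{spells} a word: a letter spells itself, $\langle x,k\rangle$ spells $k$ copies of the word of $x$, and $\langle x,y\rangle$ spells the word of $x$ followed by that of $y$. The same coins are used for all input words.

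\begin{algorithm}[ht]
\caption{Computing the features of a word $w$ of length at most $n$}\label{alg:parse}
\begin{algorithmic}
\State $w_0\gets w$ and $T\gets 2\lceil\log_{4/3}n\rceil$
\For{$t=1,\dots,T$}
\If{$t$ is odd}
\State obtain $w_t$ from $w_{t-1}$ by replacing each maximal run $x^k$ with $\langle x,k\rangle$
\Else
\State color every possible symbol \emph{left} or \emph{right} by a fresh fair coin
\State obtain $w_t$ from $w_{t-1}$ by replacing each left $x$ followed by a right $y$ with $\langle x,y\rangle$
\EndIf
\EndFor
\State \Return the vectors $c_0(w),\dots,c_T(w)$ of symbol counts of $w_0,\dots,w_T$
\end{algorithmic}
\end{algorithm}

Let $\psi(w)$ be the concatenation of these vectors over the finitely many outcomes of the coins, each weighted by its probability, together with a unit coordinate private to $w$. Writing $m_t=\|c_t(w)-c_t(w')\|_1$, we have
\[
\|\psi(w)-\psi(w')\|_1=2+\sum_{t=0}^T\E\,m_t\qquad\text{for }w\ne w'.
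\]

\begin{theorem}\label{thm:upper}
The map $\psi$ has distortion $O(\log n)$.
\end{theorem}
\begin{proof}
Fix $w\neq w'$. We first bound $d(w,w')$ from above. Let $z_t$ be the formal combination obtained from $c_t(w)-c_t(w')$ by replacing each symbol with the word it spells. For even $t\ge2$, undoing the pairs gives $z_t\approx_{m_t}z_{t-1}$.

For odd $t$, consider a symbol $x$ that spells $X$, and let $n_k$ be the coefficient of $\langle x,k\rangle$ in $c_t(w)-c_t(w')$. With at most $\sum_k|n_k|$ splits we join the positive terms and the negative terms of $\sum_k n_k[X^k]$ to get some $[X^i]-[X^j]$. Another $|i-j|$ splits turn this into $(i-j)[X]$, and $i-j$ is the coefficient of $x$ at stage $t-1$. Hence $z_t\approx_{m_t+m_{t-1}}z_{t-1}$.

Moreover $\|z_0\|\le m_0$, and $[w]-[w']$ differs from $z_T$ by at most $|w_T|+|w'_T|$ splits. So
\[
d(w,w')\le 4\sum_t m_t+2\,(|w_T|+|w'_T|).
\]
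After an odd step adjacent symbols are distinct, and the next step merges each adjacent pair with probability $1/4$. Thus $\E|w_T|\le 1+n(3/4)^{T/2}\le2$, and likewise for $w'$. Taking expectations gives $d(w,w')\le4\|\psi(w)-\psi(w')\|_1$.

For the other direction put $k=d(w,w')+1$. We maintain at most $k$ pairs of equal factors of $w_t$ and $w'_t$, called cores, starting with the matched runs of a maximal generalization. The symbols outside the cores are called loose. Their number $\lambda_t$ in the two words satisfies $m_t\le\lambda_t$ and $\lambda_0\le k$.

At each step, a new core consists of the new symbols that lie inside an old core and contain neither its first nor its last symbol. These are the same in both words. Apart from at most $4k$ symbols containing an end of a core, every new loose symbol consists of old loose symbols. So an odd step increases $\lambda_t$ by at most $4k$. Before an even step, the loose symbols form at most $2k+2$ intervals, so they include at least $\lambda_t-2k-2$ adjacent pairs. Each of these is merged with probability $1/4$. For even $t$ we obtain
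\[
\E\lambda_{t+2}\le\tfrac34(\E\lambda_t+4k)+\tfrac14(2k+2)+4k\le\tfrac34\E\lambda_t+8k .
\]
Hence $\E m_t\le36k\le72\,d(w,w')$ for all $t$, and $\|\psi(w)-\psi(w')\|_1=O(\log n)\cdot d(w,w')$.
\end{proof}

\section{A family of chain goals}\label{sec:family}

From now on $N$ is a large integer, and all implied constants are absolute.

\subsection{The underlying graph}

The following lemma is a standard application of the deletion method; compare~\cite{ABLT,CMM}.

\begin{lemma}\label{lem:graph}
Let $\Delta=10^4$. For large $N$ there is a simple graph $(V,E)$ with $|V|\le N$ and all degrees between $1$ and $\Delta$ such that
\begin{enumerate}
\item[(a)] every $2$-coloring of $V$ has at least $N$ monochromatic edges;
\item[(b)] every set of $s$ vertices, $1\le s\le\sqrt N$, spans at most $(1+\kappa)(s-1)$ edges, where $\kappa=O(1/\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $N$ vertices and include each edge independently with probability $40/N$. A fixed coloring has at least $10(N-2)\ge8N$ monochromatic edges in expectation. By Chernoff's bound it has fewer than $2N$ with probability at most $e^{-2N}$. So with probability $1-o(1)$ every coloring has at least $2N$.

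The expected number of edges with an endpoint of degree above $\Delta$ is at most $20N\cdot2\cdot40/\Delta$. With probability at least $2/3$ there are therefore at most $N/2$ such edges. The expected number of cycles of length at most $g=(\ln N)/10$ is at most $40^g=o(N)$, so with probability $1-o(1)$ there are at most $N/2$ of them.

Finally let $\alpha=24/\ln N$. The probability that some set of $s\le\sqrt N$ vertices spans at least $(1+\alpha)s$ edges is at most
\[
\sum_{1\le s\le\sqrt N}\Big(\frac{eN}{s}\Big)^{s}\Big(\frac{20es}{N}\Big)^{(1+\alpha)s}
\le\sum_{s\ge1}\big(400e^3N^{-\alpha/2}\big)^s<\frac1{10}.
\]

Choose a graph with all four properties. Delete the edges at vertices of degree above $\Delta$, one edge of each short cycle, and then the isolated vertices. At most $N$ edges are lost, which proves~(a). A set of $s\le g$ vertices now spans a forest. For $g<s\le\sqrt N$ we have $(1+\alpha)s\le(1+\alpha)\frac{g}{g-1}(s-1)$, which proves~(b).
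\end{proof}

\subsection{Twists}

Fix such a graph, and fix a cyclic order on the neighbors of each vertex. We first work over a large alphabet $\Sigma$, whose letters are the ordered pairs $x=(u,v)$ of adjacent vertices. We call $u$ the \emph{tail} and $v$ the \emph{head} of $x$, and write $\bar x=(v,u)$ and $e(x)=\{u,v\}$. The letters $x^+$ and $x^-$ have tail $u$, and their heads are the successor and the predecessor of $v$ in the cyclic order at $u$.

We say that $x$ \emph{starts} at the edge $e(x^-)$ and \emph{ends} at the edge $e(x)$. Exactly two letters end at $e(x)$, namely $x$ and $\bar x$. A \emph{path} is a finite or infinite word in which each letter starts where the previous one ends. Put
\[
\gamma(x)=x^+x^{++}\cdots x,\qquad x^*=\overline{x^-},\qquad P(x)=x^*x,\qquad \delta_x=[x^*]-[\bar x].
\]
Here $\gamma(x)$ runs once through the letters with tail $u$, so it is a path from $e(x)$ to $e(x)$. We identify combinations of single letters with vectors in $\mathbb Z^\Sigma$, and the \emph{count} of a combination of words is the vector obtained by splitting it into letters. Directly from the definitions,
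\begin{equation}\label{eq:delta}
\sum_{x\text{ with tail }u}\delta_x=0\qquad\text{and}\qquad [P(x)]-[P(\bar x)]\approx_2\delta_x-\delta_{\bar x}.
\end{equation}

\begin{definition}[Twist]
The \emph{twist} $T_v$ at a vertex $v$ is the morphism that sends every letter $x$ with head $v$ to $x\,\gamma(\bar x)$ and fixes all other letters. Partition $V$ into $\Delta+1$ independent sets, and let $\tau_i$ be the composition of the twists at the vertices of the $i$-th set. We define $\theta=\tau_1\circ\cdots\circ\tau_{\Delta+1}$.
\end{definition}

\begin{example}
Suppose that the graph were a single edge, with letters $x$ and $\bar x$. For one of the two orders of the twists we get $\theta(x)=x\bar xx$ and $\theta(\bar x)=\bar xx$. The words $P(x)=\bar xx$ and $P(\bar x)=x\bar x$ have the images $\bar xx\cdot x\bar xx$ and $x\bar x\cdot x\bar xx$. These differ only in their first two letters, a familiar property of Fibonacci words.
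\end{example}

The same property holds at every edge of an arbitrary graph.

\begin{lemma}\label{lem:twist}
There are constants $\Lambda$ and $R$ such that the following hold for every letter $x$.
\begin{enumerate}
\item[(a)] The word $\theta(x)$ begins with $x$, and $2\le|\theta(x)|\le\Lambda$. The image of a path is a path.
\item[(b)] The count of $\theta(\delta_x)$ is $\delta_x$.
\item[(c)] There is a word $S_{e(x)}$, depending only on the edge, such that $\theta(P(x))=P(x)\,S_{e(x)}$.
\item[(d)] The image of a left-infinite path with last letter $x$ has the suffix $P(x)\,S_{e(x)}$.
\item[(e)] If the images of two bi-infinite paths contain occurrences of the same word of length $R$, then some position of this word begins the image of a letter in both occurrences.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A twist appends a closed path to some letters, so it preserves paths and first letters. The twist at the head of $x$ lengthens the image of $x$. The letters inserted by $\tau_i$ have their heads outside the $i$-th independent set. Hence $\tau_i$ multiplies lengths by at most $\Delta+1$, and we can take $\Lambda=(\Delta+1)^{\Delta+1}$.

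(b) Let $x=(u,v)$. Both $x^*$ and $\bar x$ have head $u$. The twist $T_u$ appends to each of them all the letters with tail $u$, and the other twists fix them. So the linear map that each twist induces on counts fixes $\delta_x$.

(c) We have $\gamma(x^-)\,x=x\,\gamma(x)$. The letters $x$ and $(\bar x)^*$ have head $v$, so $T_u$ fixes them. Therefore
\[
T_u(P(x))=x^*\gamma(x^-)\,x=P(x)\,\gamma(x),\qquad T_u(P(\bar x))=P(\bar x)\,\gamma(x).
\]
Symmetrically, $T_v$ appends $\gamma(\bar x)$ to both words, and all other twists fix both. The property of appending a common suffix to $P(x)$ and $P(\bar x)$ is preserved under composition.

(d) For every letter $y$ we have $\theta(y^*)\theta(y)=y^*y\,S_{e(y)}$ and $|\theta(y^*)|\ge2$. So $\theta(y)$ is a suffix of $S_{e(y)}$. Call two words comparable if one is a suffix of the other. We show by induction on the length of a finite path $wx$ that $\theta(wx)$ is comparable with $\theta(P(x))$. This is clear if $w$ is empty. Otherwise the last letter $y$ of $w$ satisfies $e(y)=e(x^-)=e(x^*)$. By induction $\theta(w)$ is comparable with $P(y)S_{e(y)}$, and hence with its suffix $\theta(x^*)$. Appending $\theta(x)$ completes the induction. Taking $w$ long proves~(d).

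(e) In an image under $\tau_i$, the inserted letters are exactly the $\deg(v)$ letters that follow a letter whose head $v$ lies in the $i$-th set. Whether a letter is inserted therefore depends only on the $\Delta$ letters before it. Consider a common factor of length $\ell$ of two such images. After its first $\Delta$ positions, the letters that are not inserted occupy the same positions in both. They form a common factor of the two preimages, of length at least $\lfloor(\ell-\Delta)/(\Delta+1)\rfloor$. Apply this to $\tau_1,\dots,\tau_{\Delta+1}$ in turn. If $R$ is a large enough constant, at least one letter survives, and its position is the required one.
\end{proof}

\subsection{The goals and their short distances}

Let $M=\lceil\ln N\rceil$. For every edge $e$ choose a letter $x_e$ with $e(x_e)=e$, and define
\[
Z_e(1)=\theta^M(x_e^*)\cdot\bar x_e,\qquad Z_e(0)=\theta^M(\bar x_e)\cdot x_e^* .
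\]
We call the factors $\theta^M(x_e^*)$ and $\theta^M(\bar x_e)$ \emph{segments}. For $b\in\{0,1\}^E$, let $W(b)$ be the concatenation of the words $Z_e(b_e)$ in a fixed order of the edges.

To return to two predicate symbols $\mathtt0$ and $\mathtt1$, number the letters of $\Sigma$ by bit strings $a_1\cdots a_j$ of a common length $j=O(\log N)$. Let $\beta$ be the morphism that encodes such a letter as $\mathtt{110}\,a_1\mathtt0\cdots a_j\mathtt0$. In an encoded word, $\mathtt{11}$ occurs only at the beginning of a codeword. Our goals are the chain goals of the words $\beta(W(b))$, and we write $d(b,b')$ for their distance. They have $O(|E|\,\Lambda^M\log N)=N^{O(1)}$ literals.

\begin{proposition}\label{prop:near}
\leavevmode
\begin{enumerate}
\item[(a)] If $b$ and $b'$ differ on one edge, then $d(b,b')=O(\log N)$.
\item[(b)] If $b$ is $1$ and $b'$ is $0$ on all the edges at a vertex $u$, and they agree elsewhere, then $d(b,b')=O(1)$.
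\end{enumerate}
\end{proposition}
\begin{proof}
Since $\beta$ preserves $\approx_t$, it is enough to count splits over $\Sigma$. Let $Y_x=\theta^M(\delta_x)-\delta_x$. If $b$ and $b'$ differ on $j$ edges, cutting out the factors that differ gives
\begin{equation}\label{eq:diff}
[W(b)]-[W(b')]\approx_{6j}\sum_e(b_e-b'_e)\,Y_{x_e}.
\end{equation}
By Lemma~\ref{lem:twist}(b), $\theta(\delta_x)\approx_{2\Lambda}\delta_x$. Applying $\theta^s$ and summing over $0\le s<M$ gives $Y_x\approx_{2\Lambda M}0$, which proves~(a).

By Lemma~\ref{lem:twist}(c), there is a word $S$ with $\theta^M(P(x))=P(x)S$ and $\theta^M(P(\bar x))=P(\bar x)S$. With~\eqref{eq:delta} we obtain
\[
\theta^M(\delta_x-\delta_{\bar x})\approx_2[P(x)S]-[P(\bar x)S]\approx_2[P(x)]-[P(\bar x)]\approx_2\delta_x-\delta_{\bar x}.
\]
That is, $Y_x\approx_6Y_{\bar x}$. The $Y_x$ with tail $u$ sum to zero by~\eqref{eq:delta}, so
\begin{equation}\label{eq:star}
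\sum_{e\ni u}Y_{x_e}\approx_{6\Delta}0 .
\end{equation}
Together with~\eqref{eq:diff} this proves~(b).
\end{proof}

\subsection{Twins are far apart}

\begin{definition}[Twins]
Two vectors $b,b'\in\{0,1\}^E$ are \emph{twins} if there is $t\in\{0,1\}^V$ such that $b'_e-b_e=1-t_u-t_v$ for every edge $e=\{u,v\}$.
\end{definition}

\begin{example}
The all-zero and all-one vectors are twins. For any twins we have $2(b'_e-b_e)=(1-2t_u)+(1-2t_v)$, so~\eqref{eq:diff} and~\eqref{eq:star} give $2[W(b)]\approx_{O(N)}2[W(b')]$. Two copies of a goal are thus within distance $O(N)$ of two copies of its twin.
\end{example}

We now show that single copies are much further apart. For $z\in\mathbb Z^\Sigma$, let $\nu(z)$ be the $\ell_1$ distance from $z$ to the subgroup generated by the vectors $\delta_x-\delta_{\bar x}$. The function $\nu$ is symmetric and subadditive.

\begin{lemma}\label{lem:parity}
If $b$ and $b'$ are twins, then $z=\sum_e(b_e-b'_e)\,\delta_{x_e}$ satisfies $\nu(z)\ge N/\Delta$.
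\end{lemma}
\begin{proof}
Every vector in the coset of $z$ has the form $\sum_xa_x\delta_x$, with integers $a_x$ such that $a_x+a_{\bar x}=b_{e(x)}-b'_{e(x)}$. Its coefficient at the letter $\bar x$ is $a_{x^+}-a_x$. Call a vertex $u$ good if $a_x$ has the same value $a_u$ for all $x$ with tail $u$. The $\ell_1$ norm of the vector is at least the number of vertices that are not good.

Color each good vertex $u$ by the parity of $a_u+t_u$, and color the others arbitrarily. On an edge between good vertices we have $a_u+a_v\equiv1+t_u+t_v\pmod 2$, so this edge is not monochromatic. By Lemma~\ref{lem:graph}(a), at least $N/\Delta$ vertices are not good.
\end{proof}

The vector $z$ is visible at each of the $M$ levels of the segments. We will show that a pair of equal factors can account for only a bounded amount of it, summed over all levels. To compare levels we use random markers.

For each segment $\theta^M(y)$, extend the letter $y$ to a bi-infinite path and call this path level $M$. Let level $s-1$ be the image of level $s$ under $\theta$. Each position of level $s$ has children at level $s-1$, and its descendants at level $0$ form an interval that we call an \emph{$s$-block}. The segment itself is an $M$-block. By Lemma~\ref{lem:twist}(a), the first letter of a block is the letter of the position it comes from.

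For every level $s\ge1$ and every letter $y$, choose one position of $\theta(y)$ uniformly at random, all choices being independent. This selects one child of every position of level $s$ that carries $y$, in all segments at once. Following the selected children down to level $0$ gives the \emph{marker} of a block. For a finite set $X$ of positions of level $0$, let $h_s(X)\in\mathbb Z^\Sigma$ be the sum of the first letters of the $s$-blocks whose markers lie in $X$.

A given position of level $j\le s$ is reached from its ancestor at level $s$ with probability at most $2^{j-s}$. Hence, if $X$ meets at most $k$ of the $j$-blocks,
\begin{equation}\label{eq:decay}
\sum_{s=j}^M\E\,\|h_s(X)\|_1\le2k .
\end{equation}

\begin{lemma}\label{lem:factor}
Let $I$ and $J$ be intervals in two segments that spell the same nonempty word. Then
\[
\sum_{s=0}^M\E\,\nu\big(h_s(I)-h_s(J)\big)\le 8+4(R+2\Lambda).
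\]
\end{lemma}
\begin{proof}
Align the two paths of level $0$ so that $I$ lies over $J$. Let $m\le M$ be the largest level for which some position $p$ of $I$ begins an $m$-block in both paths. Level $0$ always qualifies. Call a block \emph{shared} if it occupies the same interval and has the same first letter in both paths. A shared $s$-block has the same marker in both, so it contributes equally to $h_s(I)$ and $h_s(J)$.

\emph{To the right of $p$.} Let $s\le m$. An $s$-block begins at $p$ in both paths, and the first letter of an $s$-block determines its length. By induction from left to right, all $s$-blocks that begin in $I$ at or after $p$ are shared.

\emph{To the left of $p$.} The two left-infinite paths of level $m$ that precede $p$ are followed by the same letter, so they end at the same edge. If they are equal, all blocks of level at most $m$ that meet $I$ are shared. Otherwise let $C$ be their longest common suffix. The two letters before $C$ are different and end at the same edge $e$, so they are $x$ and $\bar x$ for some $x$. By Lemma~\ref{lem:twist}(c) and~(d), for every $s<m$ the paths of level $s$ that precede $p$ have the suffixes
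\[
P(x)\,C_s\quad\text{and}\quad P(\bar x)\,C_s,\qquad\text{where } C_m=C\text{ and }C_{s}=S_e\,\theta(C_{s+1}).
\]
The blocks of $C_s$ are shared. Let $K_s$ be the union of the two $s$-blocks of this occurrence of $P(x)$, and let $K'_s$ be its counterpart for $P(\bar x)$. By Lemma~\ref{lem:twist}(c), $K_s$ lies exactly over $K_s'$, and the intervals $K_0\subseteq\dots\subseteq K_{m-1}$ have the same left end. The two paths differ at the second position of $K_0$, so $I$ lies to the right of $K_0$.

\emph{The levels $s<m$.} We have $h_s(I)=h_s(J)$ unless we are in the second case and $I$ meets $K_s$. Suppose this happens, and let $j$ be the least such level. Put $X=K_j\setminus I$ and $X'=K'_j\setminus J$. The interval $I$ extends to $p$, which lies to the right of every $K_s$. So for $j\le s<m$ we have $I\cap K_s=K_s\setminus X$ and $J\cap K'_s=K'_s\setminus X'$. By~\eqref{eq:delta}, $h_s(K_s)-h_s(K'_s)=\delta_x-\delta_{\bar x}$. Therefore
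\[
h_s(I)-h_s(J)=(\delta_x-\delta_{\bar x})-h_s(X)+h_s(X').
\]
The first term has $\nu$ equal to zero, and each of $X$ and $X'$ meets at most two $j$-blocks. By~\eqref{eq:decay}, the levels below $m$ contribute at most $8$.

\emph{The levels $s\ge m$.} By~\eqref{eq:decay}, it suffices to show that $I$ and $J$ each meet at most $R+2\Lambda$ of the $m$-blocks. If $m=M$, each meets one. Let $m<M$, and consider the consecutive shared $m$-blocks around $p$ found above. Fewer than $R$ of them begin in $I$. Otherwise Lemma~\ref{lem:twist}(e) would give a position of $I$ that begins an $(m+1)$-block in both paths. At most one more of them meets $I$.

Any remaining part of $I$ lies to the left of the blocks of $C$. If $m=0$ this part is empty, because $x\ne\bar x$. If $m\ge1$ it lies within the $(m-1)$-blocks of $P(x)S_e=\theta(P(x))$, of which there are at most $2\Lambda$. It therefore meets at most $2\Lambda$ of the $m$-blocks. The same holds for $J$.
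\end{proof}

\begin{proposition}\label{prop:far}
If $b$ and $b'$ are twins, then $d(b,b')=\Omega(N\log N)$.
\end{proposition}
\begin{proof}
Let $k=d(b,b')$, and consider the matched runs of a maximal generalization of the two encoded words. Since $\mathtt{11}$ marks the beginnings of codewords, a codeword inside a run is matched with a codeword. Every other codeword contains an unmatched literal. We thus have at most $k+1$ pairs of equal factors of $W(b)$ and $W(b')$ that cover all but at most $k$ letters.

Cut these pairs at the ends of all segments of both words. Then discard the pairs that use one of the $2|E|$ letters outside the segments. This leaves at most $k+1+4|E|$ pairs $(I,J)$ as in Lemma~\ref{lem:factor}. They cover all but at most $k+2|E|$ positions of the segments.

For every level $s$ and every choice of markers, the value of $h_s$ on a whole segment $\theta^M(y)$ is the count of $\theta^{M-s}(y)$. By Lemma~\ref{lem:twist}(b), the sum of $h_s$ over the segments of $W(b)$, minus the sum over those of $W(b')$, is the vector $z$ of Lemma~\ref{lem:parity}. Decompose this difference into the pairs $(I,J)$ and the uncovered positions. Apply $\nu$, take expectations and sum over $s$. By Lemmas~\ref{lem:parity} and~\ref{lem:factor}, and by~\eqref{eq:decay} with $j=0$,
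\[
(M+1)\,\frac N\Delta\le\big(8+4(R+2\Lambda)\big)\,(k+1+4|E|)+2\,(k+2|E|).
\]
Since $|E|\le\Delta N$ and $M\ge\ln N$, we get $k=\Omega(N\log N)$ for large $N$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We now arrange our goals on a torus, in such a way that neighboring regions differ as in Proposition~\ref{prop:near} and opposite points carry twins.

Let $\mathbb T=(\mathbb R/\mathbb Z)^V$, with coordinates represented in $[0,1)$. For $\xi\in\mathbb T$, let $b(\xi)\in\{0,1\}^E$ be the vector of carries
\[
b(\xi)_{\{u,v\}}=\lfloor\xi_u+\xi_v\rfloor .
\]
Write $\half$ for the vector whose coordinates all equal $\frac12$. The coordinates of $\xi+\half$ are represented by $\xi_v+\frac12-t_v$ with $t_v\in\{0,1\}$. So $b(\xi)$ and $b(\xi+\half)$ are always twins.

\begin{definition}[Wall]
The \emph{wall} of a vertex $v$ is the subtorus $\xi_v\equiv0$. The \emph{wall} of an edge $\{u,v\}$ is the subtorus $\xi_u+\xi_v\equiv0\pmod1$.
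\end{definition}

Outside the walls, $b(\xi)$ is locally constant. Almost every point of a wall lies on no other wall, and near such a point $b(\xi)$ takes one value on each side. For the wall of an edge, the two values differ only on that edge. For the wall of a vertex $v$, all edges at $v$ carry $1$ on the side where $\xi_v$ is close to $1$, they all carry $0$ on the other side, and the remaining edges do not change. These are the two cases of Proposition~\ref{prop:near}.

Let $F:\{0,1\}^E\to\{0,1\}$. For a vertex or an edge $a$, let $\pi_a$ be the probability that $F(b(\cdot))$ takes different values on the two sides of a uniformly random point of the wall of $a$.

\begin{proposition}\label{prop:poincare}
For every $F$, and for $\xi$ uniform in $\mathbb T$,
\[
\Pr\big[F(b(\xi))\ne F(b(\xi+\half))\big]\le O\Big(\sum_{v\in V}\pi_v+\frac1{\log N}\sum_{e\in E}\pi_e\Big).
\]
\end{proposition}

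\begin{example}
Let $F(b)$ be the parity of $b$ along an odd cycle. This function separates all twins, and $\pi_v=0$ for every vertex. On the other hand $\pi_e=1$ for each edge of the cycle, and by Lemma~\ref{lem:graph}(b) the cycle has length $\Omega(\log N)$. The proposition says that no function separates twins at a substantially lower cost.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:poincare}]
Write $f(\xi)=F(b(\xi))$ and $\pi=\sum_v\pi_v+\sum_e\pi_e$.

\emph{Step 1: shifts.} We claim that for every $\eta\in\mathbb R^V$,
\begin{equation}\label{eq:shift}
\Pr[f(\xi)\ne f(\xi+\eta)]\le\sum_v|\eta_v|\,\pi_v+\sum_{e=\{u,v\}}|\eta_u+\eta_v|\,\pi_e .
\end{equation}
Follow the line $\xi+t\eta$ for $0\le t\le1$. Almost surely its endpoints lie on no wall, and it avoids the intersections of two walls, which have codimension two. So $f$ can change only where the line crosses a single wall. For the wall $H$ of an edge $e=\{u,v\}$, the map $(t,\zeta)\mapsto\zeta-t\eta$ from $[0,1]\times H$ to $\mathbb T$ has constant Jacobian $|\eta_u+\eta_v|$ with respect to the uniform probability measures. The expected number of crossings of $H$ at which $f$ changes is therefore $|\eta_u+\eta_v|\,\pi_e$. For the wall of a vertex $v$ the Jacobian is $|\eta_v|$. Summing over the walls proves~\eqref{eq:shift}. If $\pi=0$ the proposition follows at once, so assume $\pi>0$.

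\emph{Step 2: few coordinates matter.} We apply Theorem~\ref{thm:friedgut} to binary expansions; see~\cite{BEFKS} for junta theorems of this kind on grids. The binary digits of the coordinates $\xi_v$ are independent fair bits. Flipping the $i$-th digit of $\xi_v$ shifts it by $\pm2^{-i}$. By~\eqref{eq:shift}, this changes $f$ with probability at most $2^{1-i}(\pi_v+\sum_{e\ni v}\pi_e)$. These probabilities sum to at most $4\pi$.

Let $\varepsilon=32c_0\pi/\ln N$. Freeze all digits beyond the $q$-th at random values, to obtain a function $f_q$ of finitely many bits. With probability at least $1/2$, its influences sum to at most $8\pi$. Since $f$ is locally constant almost everywhere, the expectation of $\Pr_\xi[f_q(\xi)\ne f(\xi)]$ tends to $0$ as $q$ grows. So for large $q$, some choice of the frozen digits gives both total influence at most $8\pi$ and $\Pr[f_q\ne f]\le\varepsilon$.

By Theorem~\ref{thm:friedgut}, there is a set $J\subseteq V$ with $|J|\le\exp(8c_0\pi/\varepsilon)=N^{1/4}$ such that $f$ agrees with a function of $(\xi_v)_{v\in J}$ outside a set of measure $2\varepsilon$. Every translate of $\xi$ is uniform. Hence
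\begin{equation}\label{eq:junta}
\Pr[f(\xi+\eta)\ne f(\xi+\half)]\le4\varepsilon\qquad\text{whenever }\eta_v=\pm\tfrac12\text{ for all }v\in J .
\end{equation}

\emph{Step 3: a cheap shift.} Let $r=\lfloor\ln N/(4\ln(\Delta+1))\rfloor$, and let $U$ be the set of vertices within distance $r$ of $J$. Then $|U|\le|J|(\Delta+1)^r\le\sqrt N$. In the subgraph induced by $U$, build a spanning forest greedily, in order of decreasing weight $\pi_e$.

For any threshold, consider the edges inside $U$ whose weight exceeds it. A component of this edge set with $s$ vertices contains $s-1$ forest edges and, by Lemma~\ref{lem:graph}(b), at most $\kappa(s-1)$ other edges. Integrating over the threshold shows that the edges inside $U$ that are not in the forest have total weight at most $\kappa\sum_e\pi_e$.

Choose signs $\sigma_v=\pm1$ for $v\in U$ that are opposite across every forest edge. Put
\[
\eta_v=\frac{\sigma_v}2\Big(1-\frac{\mathrm{dist}(v,J)}r\Big)\quad\text{for }v\in U,\qquad\eta_v=0\quad\text{otherwise.}
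\]
Then $\eta_v=\pm\frac12$ on $J$. The quantity $|\eta_u+\eta_v|$ is at most $1/(2r)$ on forest edges, at most $1$ on the other edges inside $U$, and $0$ on all remaining edges. Combining~\eqref{eq:shift} and~\eqref{eq:junta},
\[
\Pr[f(\xi)\ne f(\xi+\half)]\le\frac12\sum_v\pi_v+\Big(\frac1{2r}+\kappa\Big)\sum_e\pi_e+\frac{128\,c_0\,\pi}{\ln N}.
\]
Both $1/r$ and $\kappa$ are $O(1/\log N)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $n$ be large. The words $\beta(W(b))$ have length $N^{O(1)}$, so we can choose $N=n^{\Omega(1)}$ such that they all have length at most $n$.

Let $\psi$ be an embedding with distortion $D$, scaled so that it contracts no distance, and put $\Psi(b)=\psi(\beta(W(b)))$. For a vertex or an edge $a$, let $\Pi_a$ be the expected $\ell_1$ distance between the values of $\Psi(b(\cdot))$ on the two sides of a random point of the wall of $a$. Summing Proposition~\ref{prop:poincare} over the cut decomposition of $\Psi$ gives
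\[
\E\,\big\|\Psi(b(\xi))-\Psi(b(\xi+\half))\big\|_1\le O\Big(\sum_v\Pi_v+\frac1{\log N}\sum_e\Pi_e\Big).
\]
By Proposition~\ref{prop:far}, the left side is $\Omega(N\log N)$. By Proposition~\ref{prop:near}, $\Pi_v=O(D)$ and $\Pi_e=O(D\log N)$, so the right side is $O(DN)$. Therefore $D=\Omega(\log N)=\Omega(\log n)$. Proposition~\ref{prop:edm} transfers both bounds to the edit distance with moves.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have shown that representing chain goals by vectors in $\ell_1$ distorts the anti-unification distance by a factor $\Theta(\log n)$ at best, and that the same holds for the edit distance with moves. Counting the blocks of a random hierarchical parsing is thus optimal up to a constant factor. In the worst case, no other choice of features does better, whatever their number or the cost of computing them. The lower bound needs only two binary predicates and variables that occur at most twice, so it applies to every class of goals that includes these chains. It also covers random fingerprints whose probability of disagreement is meant to be proportional to the distance.

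The result is asymptotic, and we have not tried to optimize its constants. It says nothing about the goals that typically occur in programs. Nor does it restrict algorithms that inspect two goals together, such as the $k$-swap algorithm of~\cite{YV19}.

Two extensions seem worth pursuing. Our proof relies on the cut decomposition, and so leaves open what can be achieved by general sketches or by squared Euclidean distances. It also relies on the multiplicities of factors, and does not apply to block distances in which a factor can be copied at unit cost. Such an operation would be natural in clone detection, where code is duplicated as well as moved.

\end{document}
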